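\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Tian's Outer Bound for Coded Caching\\ with Three Files and Three Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the outer bound that Tian computed for coded caching with $N=3$ files and $K=3$ users. All of its inequalities beyond the cut-set bound follow from one pair of cuts, conditioned on either one file or two. The proof needs no computation and no symmetrization, and it yields the stronger known inequality $2M+3R\geq5$. A separate short argument, which does use averaging, recovers Tian's original bound when the users are restricted to distinct requests.
\end{abstract}

\section{Introduction}

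In the caching problem of Maddah-Ali and Niesen \cite{MN}, each of $K$ users fills a cache of size $M$ from a library of $N$ files. Each user then requests one file, and all are served by a single multicast message of rate $R$. For $N=K=3$, Tian \cite{TianNote} added four inequalities to the cut-set bound of \cite{MN} by solving a linear program over joint entropies. His note proves $M+R\geq2$ and refers to data files for the other three. He later gave computer-generated proof tables, including one for $2M+3R\geq5$, which makes two of the four inequalities redundant \cite{TianSym}.

Analytical proofs are available as special cases of several general converses. Sengupta, Tandon and Clancy \cite{STC} obtain $6M+3R\geq8$ by applying Han's inequality to the caches. Ghasemi and Ramamoorthy \cite{GR} obtain $M+R\geq 2$ from labeled trees, and point out that their method misses Tian's other three inequalities. The inequality $2M+3R\geq5$ is the case $n=2$ of a theorem of Yu, Maddah-Ali and Avestimehr \cite[Theorem 4]{YMA}, whose proof uses entropies averaged over all relabelings of users and files. Vijith Kumar, Rai and Jacob \cite{KRJ19} derive $3M+6R\geq8$ by repeated use of submodularity.

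This note replaces these separate arguments with a single one. We write down two cuts and bound all the resulting terms by the same estimate, after which $6M+3R\geq8$, $M+R\geq2$ and $2M+3R\geq5$ take one line each. Sorting the three caches by conditional entropy takes the place of symmetrization. Two of the ideas have close precedents. Demands in which several users request a common file were exploited in \cite{TianSym,YMA}. Lemma \ref{lem:cuts} is a short form of the nested chain in \cite[Lemma 5]{KRJ21}, where the conditioning is on all files but one. The inequalities themselves are all known; the contribution is their common short derivation.

\section{The Outer Bound for the $N=K=3$ Caching Problem}
\label{sec:main}

The notation follows \cite{TianNote}. The files $W=(W_0,W_1,W_2)$ are independent and uniform on $F$ bits, and entropy is measured in units of $F$ bits. User $k\in\{0,1,2\}$ stores $Z_k$, and the message $X_d=X_{d_0,d_1,d_2}$ is sent when each user $k$ requests $W_{d_k}$. The caches and messages are arbitrary functions of $W$ such that
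\begin{align}
H(Z_k)\leq M,\qquad H(X_d)\leq R,\qquad H(W_{d_k}|Z_k,X_d)=0. \label{eqn:model}
\end{align}

Linear bounds derived from (\ref{eqn:model}) also hold when a vanishing error probability $\epsilon$ is allowed. To see this, append to $X_d$ the bitwise difference between each user's requested file and its estimate. Each difference has entropy at most $1+\epsilon F$ bits. Thus (\ref{eqn:model}) holds with $R+3(\epsilon+1/F)$ in place of $R$, and we let $\epsilon\to0$ and $F\to\infty$.

\begin{theorem}[Tian \cite{TianNote,TianSym}]
\label{thm:main}
For $N=K=3$, every achievable pair $(M,R)$ obeys
\begin{gather}
M\geq 0, \quad 3M+R\geq 3, \quad 6M+3R\geq 8,\quad M+R\geq2,\nonumber\\
12M+18R\geq 29,\quad 3M+6R\geq 8,\quad M+3R\geq 3, \quad R\geq 0, \label{eqn:bounds}
\end{gather}
and moreover
\begin{align}
2M+3R\geq5. \label{eqn:strong}
\end{align}
\end{theorem}

The list (\ref{eqn:bounds}) is the main theorem of \cite{TianNote}.\footnote{The sixth inequality is printed there with a stray factor $\beta$.} Nonnegativity is clear. The cut-set bounds $3M+R\geq3$ and $M+3R\geq3$ hold because $W$ is determined by $(Z_0,Z_1,Z_2,X_{0,1,2})$, and also by $(Z_0,X_{0,1,2},X_{1,2,0},X_{2,0,1})$. Multiplying (\ref{eqn:strong}) by six gives $12M+18R\geq30$, and adding $M+3R\geq3$ to (\ref{eqn:strong}) gives $3M+6R\geq8$. It remains to prove $6M+3R\geq8$, $M+R\geq2$ and (\ref{eqn:strong}), which is done in the next two sections.

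\section{Two Conditional Cuts}
\label{sec:cuts}

Let $U$ be a set of $s\in\{1,2\}$ files, so that $H(W|U)=3-s$, and put
\begin{align*}
z_k=H(Z_k|U),\qquad h=sM+R-s.
\end{align*}

\begin{lemma}
\label{lem:cuts}
Let $Y_0$ and $Y_1$ be collections of messages. If $(U,Z_0,Y_0)$ determines $W$, then
\begin{align}
H(W|U)\leq z_0+H(Z_1,Y_0|U). \label{eqn:one}
\end{align}
If $(U,Z_1,Y_1)$ also determines $W$, then
\begin{align}
2H(W|U)\leq z_0+H(Z_1,Y_0|U)+H(Z_2,Y_0,Y_1|U). \label{eqn:two}
\end{align}
\end{lemma}

\begin{proof}
The two hypotheses give, respectively,
\begin{align*}
H(W|U)&\leq z_0+H(Y_0|U),\\
H(W|U)&\leq H(Z_1,Y_0|U)+H(Y_1|Y_0,U).
\end{align*}
The first line implies (\ref{eqn:one}). The last terms of the two lines add up to $H(Y_0,Y_1|U)$, so the sum of the lines implies (\ref{eqn:two}).
\end{proof}

Call user $k$ \emph{idle} in the message $X_d$ if this user requests a file of $U$, and every file of $U$ is requested by some user.

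\begin{lemma}
\label{lem:idle}
If $Y$ is a collection of $n$ messages, in each of which user $k$ is idle, then
\begin{align*}
H(Z_k,Y|U)\leq nh-(n-1)z_k.
\end{align*}
\end{lemma}

\begin{proof}
Given a message $X$ in $Y$, choose $s$ users, including $k$, who between them request the files of $U$. Their caches $\mathcal{Z}$ together with $X$ determine $U$, so
\begin{align*}
sM+R\geq H(\mathcal{Z},X)=s+H(\mathcal{Z},X|U)\geq s+z_k+H(X|Z_k,U).
\end{align*}
Hence $H(X|Z_k,U)\leq h-z_k$ for each of the $n$ messages, and $H(Z_k,Y|U)\leq z_k+n(h-z_k)$.
\end{proof}

\section{From the Two Cuts to the Outer Bound}
\label{sec:proof}

We may lower $M$ so that it equals $H(Z)$, where $Z$ is a cache of largest entropy. The files are independent, so $\sum_i I(Z;W_i)\leq I(Z;W)=M$. We can therefore number the files so that
\begin{align}
H(Z|W_0)\geq 2M/3. \label{eqn:file}
\end{align}

\begin{table}[ht]
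\centering
\caption{The two choices used in the proof of Theorem \ref{thm:main}.}
\label{tab:choices}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
$U$ & $h$ & $Y_0$ & $Y_1$\\\hline
$W_0,W_1$ & $2M+R-2$ & $X_{2,0,1}$ & $X_{0,2,1}$\\
$W_0$ & $M+R-1$ & $X_{1,0,0},\,X_{2,0,0}$ & $X_{0,1,0},\,X_{0,2,0}$\\\hline
\end{tabular}
\end{table}

For each row of Table \ref{tab:choices} separately, number the users so that $z_0\leq z_1\leq z_2$, and then take $Y_0$ and $Y_1$ as listed. User $0$ decodes all the files outside $U$ from $Y_0$, and user $1$ decodes them from $Y_1$, so Lemma \ref{lem:cuts} applies. User $1$ is idle throughout $Y_0$, and user $2$ throughout $Y_0$ and $Y_1$, so Lemma \ref{lem:idle} bounds the right-hand sides of (\ref{eqn:one}) and (\ref{eqn:two}).

With the first row, (\ref{eqn:two}) gives
\begin{align*}
2\leq z_0+h+(2h-z_2)\leq 3h=6M+3R-6.
\end{align*}
With the second row, (\ref{eqn:one}) and (\ref{eqn:two}) give
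\begin{align*}
2&\leq z_0+(2h-z_1)\leq 2h=2M+2R-2,\\
4&\leq z_0+(2h-z_1)+(4h-3z_2)\leq 6h-2M=4M+6R-6,
\end{align*}
where the last line uses $z_2\geq 2M/3$, a consequence of (\ref{eqn:file}). These three lines are $6M+3R\geq8$, $M+R\geq2$ and $2M+3R\geq5$. The proof of Theorem \ref{thm:main} is complete. \qed

\section{Restriction to Distinct Requests}
\label{sec:distinct}

This section is a supplement and is not needed for Theorem \ref{thm:main}. If only the six demands with distinct requests must be served, then $(M,R)=(5/3,1/2)$ is achievable \cite{KRJ19}, so (\ref{eqn:strong}) fails. Tian's computation shows that (\ref{eqn:bounds}) survives \cite[Section 6.1]{TianSym}. One more chain of inequalities proves this by hand. For $12M+18R\geq29$ in this setting, the only earlier proof we know of is the computer-generated one.

\begin{theorem}[Tian \cite{TianSym}]
\label{thm:distinct}
For $N=K=3$, the inequalities (\ref{eqn:bounds}) hold even if (\ref{eqn:model}) is required only for demands with three distinct requests.
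\end{theorem}

\begin{proof}
The proofs above of the cut-set bounds and of $6M+3R\geq8$ use only such demands. So does the proof of $M+R\geq2$, once $Y_0$ is changed to $(X_{1,0,2},X_{2,0,1})$.

For the two remaining inequalities, replace every entropy by its average over the $36$ relabelings of users and files, as in \cite{YMA}. The averages still satisfy (\ref{eqn:model}), the chain rule and submodularity. The quantities
\begin{align*}
m=H(Z_k),\quad a=H(Z_k|W_i),\quad b=H(Z_k|W_i,W_j)\ \ (i\neq j),\quad \delta=H(X_d|Z_k,W_{d_k})
\end{align*}
now do not depend on the indices. From $H(Z_k,X_d)=1+a+\delta$, and from submodularity applied to $(Z_k,W_0)$ and $(Z_k,W_1)$, we get
\begin{align}
m+R-1\geq a+\delta,\qquad 2a-b\geq m. \label{eqn:basic}
\end{align}
In place of Lemma \ref{lem:idle} we use the following immediate bound. If user $k$ requests a file of $U$ in each of the $n$ messages of $Y$, then
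\begin{align}
H(Z_k,Y|U)\leq H(Z_k|U)+n\delta. \label{eqn:delta}
\end{align}

Let $Y_0=X_{2,0,1}$, $Y_1=X_{0,2,1}$ and $Y_2=X_{0,1,2}$. For $U=(W_0,W_1)$, inequalities (\ref{eqn:two}) and (\ref{eqn:delta}) give $2\leq b+(b+\delta)+(b+2\delta)$, that is,
\begin{align}
b+\delta\geq 2/3. \label{eqn:b}
\end{align}
Next, with $P=(W_0,Y_0,Y_1)$,
\begin{align}
2a+3\delta&\stackrel{(i)}{\geq} H(Z_0,Y_1,Y_2|W_0)+H(Z_1,Y_0|W_0)\nonumber\\
&\stackrel{(ii)}{\geq} H(Y_0,Y_1|W_0)+H(Z_0,Y_2|P)+H(Z_1|P)\nonumber\\
&\stackrel{(iii)}{\geq} H(Y_0,Y_1|W_0)+H(W|P)+H(W_2|P)\nonumber\\
&\geq H(W|W_0)+H(W_2|P,W_1)\nonumber\\
&=3-H(Y_0,Y_1|W_0,W_1)\nonumber\\
&\stackrel{(iv)}{\geq} 3-b-2\delta. \label{eqn:chain}
\end{align}
Here (i) is (\ref{eqn:delta}) for users $0$ and $1$, and (iv) is (\ref{eqn:delta}) for user $2$. In (ii) we split off $H(Y_1|W_0)+H(Y_0|W_0)\geq H(Y_0,Y_1|W_0)$ by the chain rule, and condition the remaining terms on all of $P$. Step (iii) is submodularity: given $P$, each of $Z_0$ and $Z_1$ determines $W_2$, while $Z_1$ and $Y_2$ together determine $W_1$.

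Combining (\ref{eqn:basic}), (\ref{eqn:b}) and (\ref{eqn:chain}), and using $\delta\geq0$, we obtain
\begin{align*}
2(m+R-1)&\geq (2a-b)+(b+\delta)\geq m+2/3,\\
6(m+R-1)&\geq 2(2a-b)+(b+\delta)+(2a+b+5\delta)\geq 2m+11/3.
\end{align*}
Since $m\leq M$, these give $3M+6R\geq8$ and $12M+18R\geq29$.
\end{proof}

\section{Conclusion}

Tian's outer bound for $N=K=3$, in its later and stronger form, follows from the cut-set bound, two conditional cuts, and one estimate of how much a message can add to the cache of an idle user. With averaging and one further chain of inequalities, the original bound follows for distinct requests as well. These arguments do not improve the best known outer bound, and they do not determine the exact tradeoff.

\begin{thebibliography}{9}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

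\bibitem{TianNote}
C.~Tian, ``A note on the fundamental limits of coded caching,'' arXiv:1503.00010, 2015.

\bibitem{TianSym}
C.~Tian, ``Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching,'' \emph{Entropy}, vol.~20, no.~8, article 603, 2018; arXiv:1611.00024.

\bibitem{STC}
A.~Sengupta, R.~Tandon, and T.~C. Clancy, ``Improved approximation of storage-rate tradeoff for caching via new outer bounds,'' in \emph{Proc. IEEE ISIT}, 2015, pp.~1691--1695.

\bibitem{GR}
H.~Ghasemi and A.~Ramamoorthy, ``Improved lower bounds for coded caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4388--4413, 2017.

\bibitem{YMA}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp.~647--663, 2019; arXiv:1702.04563.

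\bibitem{KRJ19}
K.~P. Vijith Kumar, B.~K. Rai, and T.~Jacob, ``Fundamental limits of coded caching: The memory rate pair $(K-1-1/K,\,1/(K-1))$,'' arXiv:1905.08471, 2019.

\bibitem{KRJ21}
K.~P. Vijith Kumar, B.~K. Rai, and T.~Jacob, ``The exact rate memory tradeoff for large caches with coded placement,'' arXiv:2101.09785, 2021.

\end{thebibliography}

\end{document}
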